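\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\onecolumn

\title{On Three-Node Heterogeneous Coded Distributed Computing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiamari, Wang and Avestimehr determined the minimum communication load of
coded distributed computing on three nodes with unequal storage sizes. We
give a short, self-contained proof of their theorem that needs no division
into regimes. The optimal scheme comes from repeating one exchange of files,
and the converse from one chain of entropy inequalities. We assume
independent uniform intermediate values of even length and, as the original
construction does implicitly, that files may be split. We also show that for
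unsplittable files the formula remains valid with one family of exceptions:
if no node is empty and the total storage exceeds the number of files by
exactly one, the minimum load is larger by half an intermediate value.
\end{abstract}

\section{Introduction}

In a MapReduce computation~\cite{DG}, each node processes the files that it
stores, and the nodes then shuffle the resulting intermediate values among
themselves. Coded Distributed Computing (CDC)~\cite{LMYA} spends storage to
shorten the shuffle. If files are replicated suitably, one broadcast can
serve several nodes, because each of them can cancel the terms meant for the
others. For nodes of equal capacity, the optimal tradeoff was found
in~\cite{LMYA}.

With unequal capacities, a symmetric file allocation is no longer available.
Kiamari, Wang and Avestimehr~\cite{KWA} solved the three-node problem for all
storage sizes. Their achievability proof first codes for an arbitrary
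allocation, in two cases, and then constructs five allocations to cover seven
parameter regimes. Their converse consists of four bounds. Two are deduced
from the general lower bound of~\cite{LMYA}, and the other two have separate
proofs.

In this paper we prove the same theorem without these distinctions. We begin
by storing as many files as possible at \emph{all three} nodes. This
allocation is in general wasteful, but it is easy to improve. A file held by
all nodes and a file held by one node together cost two transmissions. After
one node replaces the first file by the second, they cost only one. Repeating
this exchange reaches the optimum, and we never have to compute how many
files each pair of nodes shares. For the converse, we bound the combined
length of any two messages, and all four bounds follow by addition. Only the
basic properties of entropy are used.

The original construction uses half files for some parameters, and our main
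theorem allows them too. We show separately that they are necessary exactly
when no node is empty and the total storage exceeds the number of files by
one.

Several later works concern the three-node problem. The closest is that of
Ibrahim, Zewail and Yener~\cite[Theorem~7]{IZY}. They obtain the same
tradeoff, written as a maximum of four linear functions, for device-to-device
caching with uncoded placement, in a framework where linear programs describe
both the schemes and the lower bounds. Wang and Wu~\cite{WW} recover the
two-case load of a fixed three-node allocation from schemes for general
pre-set allocations. Shakya, Li and Chen~\cite{SLC} minimize the computation
load when each node's message length is constrained separately.

Most of our tools are also known. The XOR transmission is the basic one of
coded caching and CDC~\cite{MN,LMYA}. The entropy chain is essentially the
two-node step of the induction behind~\cite[Lemma~1]{LMYA}, and part of it
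appears in~\cite[Section~IV-D]{KWA}. Our contribution is the exchange
argument, which we have not seen elsewhere, the use of that one chain for the
whole converse, and the result on unsplittable files.

\section{System Model and Main Results}\label{sec:model}

There are three nodes and $N$ files. A \emph{file allocation} gives node $k$
a set $\cM_k$ of $M_k$ files, with every file stored at least once. We write
$M=M_1+M_2+M_3$ and $P=(M_1,M_2,M_3,N)$, and we assume throughout that these
integers satisfy
\[
0\le M_1\le M_2\le M_3\le N\le M.
\]
File $n$ yields three intermediate values $V_{1,n},V_{2,n},V_{3,n}$. The $3N$
values are independent and uniform on $\{0,1\}^T$. The computation has three
phases.

\noindent\textbf{Map Phase:} Node $k$ computes
$Y_k=(V_{q,n}:q\in\{1,2,3\},\ n\in\cM_k)$.

\noindent\textbf{Shuffle Phase:} Node $k$ broadcasts a message $X_k$ of
$\ell_kT$ bits, which may be any function of $Y_k$.

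\noindent\textbf{Reduce Phase:} Node $k$ must recover
$V_k=(V_{k,1},\dots,V_{k,N})$ from $Y_k$ and the messages.

The \emph{communication load} is $\cL=\ell_1+\ell_2+\ell_3$. Here each node
has one Reduce function, which is the normalization of
\cite[Theorem~1]{KWA}. If each node has $Q/3$ functions, we bundle its $Q/3$
values from each file into one, and all loads are multiplied by $Q/3$.

The allocations in~\cite[Eqs.~(11) and (17)]{KWA} contain half files when
$M-N$ is odd. We therefore allow \emph{splitting}: for any divisor $t$ of
$T$, each file may be cut into $t$ equal subfiles, each with its own
intermediate values of $T/t$ bits. This gives the whole-file system above
with parameters $tP$, and its load is to be divided by $t$. Let $\cL^*$ be
the minimum load with splitting, and $\cL^*_{\rm w}$ the minimum with whole
files ($t=1$).

Call a file \emph{private} if exactly one node stores it, and \emph{common}
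if all three do. Let $S_k$ count the private files of node $k$, let
$S=S_1+S_2+S_3$, and let $C$ count the common files. A file stored at $r$
nodes contributes $2-r$ to $2N-M$. Hence every allocation satisfies
\begin{equation}\label{eq:count}
S-C=2N-M.
\end{equation}
This identity, which is \cite[Eq.~(30)]{KWA}, will serve both halves of the
proof.

\subsection{Main Result}

With $x^+=\max\{x,0\}$, define
\begin{equation}\label{eq:f}
c=\min\Big\{M_1,\frac{M-N}{2}\Big\},\qquad
f(P)=(2N-M)^++N-c=(2N-M)^++\max\Big\{N-M_1,\frac{3N-M}{2}\Big\}.
\end{equation}

\begin{theorem}[Kiamari, Wang and Avestimehr~\cite{KWA}]\label{thm:main}
Let $T$ be even and let splitting be allowed. For every $P$ we have
$\cL^*=f(P)$, that is,
\begin{equation}\label{eq:four}
\cL^*=\begin{cases}
\frac72N-\frac32M & \text{if } M\le 2N,\ M_3\le N+M_1-M_2,\\[1pt]
3N-(M_1+M)        & \text{if } M\le 2N,\ M_3> N+M_1-M_2,\\[1pt]
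\frac32N-\frac12M & \text{if } M> 2N,\ M_3\le N+M_1-M_2,\\[1pt]
N-M_1             & \text{if } M> 2N,\ M_3> N+M_1-M_2.
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Sections~\ref{sec:ach} and~\ref{sec:conv} treat whole files, with values of
any length. They show that $f(P)$ is achievable whenever $c$ is an integer,
and that no scheme has load below $f(P)$. Now $f(tP)=tf(P)$, so the lower
bound holds for every $t$. For $t=2$ the parameter $c$ becomes the integer
$2c$, so the bound is attained.
\end{IEEEproof}

\begin{remark}
Formula \eqref{eq:four} is \eqref{eq:f} written out, because
$M_3\le N+M_1-M_2$ means $(M-N)/2\le M_1$. Its four lines correspond to the
regimes $\cR_1\cup\cR_2\cup\cR_3$, $\cR_4\cup\cR_5$, $\cR_6$ and $\cR_7$
of~\cite{KWA}. To see this, note that the condition $M_1+M_2\le N$ in
$\cR_1$ and $\cR_4$ implies $M\le 2N$.
\end{remark}

Our second result says when splitting is needed. It is proved in
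Section~\ref{sec:whole} and plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:whole}
Let $T$ be even. If $M=N+1$ and $M_1\ge1$, then
$\cL^*_{\rm w}=2N-1=f(P)+\frac12$. For every other $P$ we have
$\cL^*_{\rm w}=f(P)$.
\end{theorem}

\section{The Achievability of Theorem 1}\label{sec:ach}

We first illustrate the idea on $P=(6,7,7,12)$, the example of~\cite{KWA}.
Here $c=4$. Make files $1$--$4$ common, and give files $5$--$6$ to node 1,
files $7$--$9$ to node 2, and files $10$--$12$ to node 3. An uncoded shuffle
has load $16$. Now let node 2 store file $5$ in place of file $1$. The only
values of these two files that must be delivered are $V_{2,1}$ and $V_{3,5}$,
and node 1 delivers both by sending $V_{2,1}\oplus V_{3,5}$. Each of the four
common files permits one such saving, so the load falls to $12=f(P)$. The
general scheme is the same.

\begin{lemma}\label{lem:exchange}
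If some allocation has $S$ private files and $C$ common files, then the load
$3N-M-\min\{S,C\}$ is achievable with the same storage sizes.
\end{lemma}

\begin{IEEEproof}
Form $\min\{S,C\}$ disjoint pairs $(a,b)$, with $a$ private and $b$ common.
For each pair, let $k$ be the node that stores $a$, let $i,j$ be the other
nodes, and let node $i$ store $a$ in place of $b$. The storage sizes do not
change. File $a$ is now at nodes $k,i$, and file $b$ is at nodes $k,j$. Node
$k$ broadcasts
\[
V_{j,a}\oplus V_{i,b}.
\]
Node $i$ stores $a$, so it recovers $V_{i,b}$. Node $j$ stores $b$, so it
recovers $V_{j,a}$.

In all, the nodes lack $\sum_k(N-M_k)=3N-M$ of the values they need. Each
pair delivers two of them in one transmission. Each remaining value is sent
uncoded by a node that has it.
\end{IEEEproof}

Suppose that $c$ is an integer. Since $0\le c\le M_1$, we can store $c$ files
at all three nodes. Since $2c\le M-N$, the number of free places is then
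$M-3c\ge N-c$, which is enough to store each of the other files once. Do so,
and fill any places left at a node with files that it does not yet hold. This
is possible because $M_k\le N$.

The resulting allocation has $C\ge c$. By \eqref{eq:count},
\[
\min\{S,C\}=C-(M-2N)^+\ge c-(M-2N)^+.
\]
Lemma~\ref{lem:exchange} therefore gives a scheme with
\[
\cL\le 3N-M+(M-2N)^+-c=N+(2N-M)^+-c=f(P).
\]

\section{Converse of Theorem 1}\label{sec:conv}

Fix any whole-file allocation and any valid shuffle. We measure entropy in
units of $T$ bits, so that each intermediate value has entropy $1$ and
$H(X_k)\le\ell_k$.

\begin{lemma}\label{lem:pair}
Whenever $\{i,j,k\}=\{1,2,3\}$,
\[
\ell_j\ge S_j\qquad\text{and}\qquad \ell_j+\ell_k\ge N-M_i+S_j+S_k.
\]
\end{lemma}

\begin{IEEEproof}
Put $W=(Y_i,V_i)$. The pair $(W,Y_k)$ determines $X_i$ and $X_k$. Together
with $X_j$, it thus determines everything that node $k$ decodes, including
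the $S_j$ values $V_{k,n}$ with $n$ private to node $j$. None of these values
occurs in $(W,Y_k)$, so they are independent of it. Hence
\begin{equation}\label{eq:private}
\ell_j\ge H(X_j\mid W,Y_k)\ge S_j,
\end{equation}
and the same holds with $j$ and $k$ interchanged. Next,
\begin{align*}
\ell_j+\ell_k
&\ge H(X_j,X_k\mid Y_i)\\
&\overset{(a)}{=}H(V_i,X_j,X_k\mid Y_i)\\
&=H(V_i\mid Y_i)+H(X_j\mid W)+H(X_k\mid W,X_j)\\
&\overset{(b)}{\ge}N-M_i+H(X_j\mid W,Y_k)+H(X_k\mid W,Y_j)\\
&\overset{(c)}{\ge}N-M_i+S_j+S_k.
\end{align*}
Step $(a)$ holds because node $i$ decodes $V_i$ from $Y_i,X_j,X_k$. In $(b)$
we use that exactly $N-M_i$ entries of $V_i$ are absent from $Y_i$, that
conditioning does not increase entropy, and that $Y_j$ determines $X_j$. Step
$(c)$ is \eqref{eq:private}.
\end{IEEEproof}

Adding $\ell_1\ge S_1$ to the bound on $\ell_2+\ell_3$ gives
$\cL\ge S+N-M_1$. Adding the bounds for the three pairs gives
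$2\cL\ge 2S+3N-M$. Finally, $S\ge(2N-M)^+$ by \eqref{eq:count}. Therefore
\[
\cL\ge(2N-M)^++\max\Big\{N-M_1,\frac{3N-M}{2}\Big\}=f(P),
\]
and Theorem~\ref{thm:main} is proved.

\section{The Minimum Load for Unsplittable Files}\label{sec:whole}

We now prove Theorem~\ref{thm:whole}. The preceding sections give
$\cL^*_{\rm w}\ge f(P)$, with equality if $c$ is an integer. Suppose that it
is not. Then $M-N$ is odd, $c=(M-N)/2$, and $M_1\ge c+\frac12$. The
exceptional family of the theorem is exactly the case $c=\frac12$.

\subsection{$c\ge\frac32$}

Here $M_1\ge2$ and $M_3=N+2c-M_1-M_2\le N-1$, so $N\ge3$. Set aside three
files $n_1,n_2,n_3$ and apply the symmetric scheme of~\cite{LMYA} to them, as
follows. Store $n_k$ at the two nodes other than $k$, and assign one half of
$V_{k,n_k}$ to each of these nodes. Every node broadcasts the XOR of the two
halves assigned to it. In each XOR that node $k$ receives, the unwanted half
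comes from a file that node $k$ stores. It thus recovers both halves of
$V_{k,n_k}$. The load is $\frac32$, and no file has been split.

The other files form a system with parameters
$P'=(M_1-2,M_2-2,M_3-2,N-3)$, which satisfy the assumptions of
Section~\ref{sec:model}. For this system $2N'-M'=2N-M$, and
$c'=\min\{M_1-2,\,c-\frac32\}=c-\frac32$ is an integer.
Section~\ref{sec:ach} achieves $f(P')=f(P)-\frac32$ for it, so the total load
is $f(P)$.

\subsection{$c=\frac12$}

Now $M=N+1$ and $f(P)=2N-\frac32$. In any allocation, one file is stored
twice, say at nodes $j$ and $k$, and the other $N-1$ files are private. The
third node $i$ lacks $1+S_j+S_k$ files, so Lemma~\ref{lem:pair} gives
$\ell_j+\ell_k\ge1+2S_j+2S_k$.

Given $(Y_j,Y_k)$, the message $X_i$ determines $V_{j,n}$ and $V_{k,n}$ for
every $n$ private to node $i$. These $2S_i$ values are independent of
$(Y_j,Y_k)$, so $\ell_i\ge2S_i$. Thus $\cL\ge1+2S=2N-1$. The uncoded shuffle
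has load $3N-M=2N-1$, which proves Theorem~\ref{thm:whole}.

\begin{remark}
The smallest exception is $P=(1,1,1,2)$. Its minimum load is $\frac52$ with
half files and $3$ with whole files. Some convention on splitting is
therefore necessary for \eqref{eq:four} to hold for every $P$.
\end{remark}

\section{Conclusion}

For three nodes and splittable files, the minimum load follows from one
exchange of files and one bound on pairs of messages, linked by the identity
$S-C=2N-M$. With one more elementary scheme, the same tools give the minimum
load for unsplittable files. The argument is specific to three nodes, and we
make no claim about larger clusters.

\end{document}
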